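# Superlinear Distributed Optimisation With Communication Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies agents that minimise a smooth, strongly convex sum by broadcasting over a directed graph with time-varying delays. The best known guarantee for this class is linear convergence, at a rate that worsens with the delay and the condition number. We give an algorithm that retains the accelerated linear rate on every such problem and converges superlinearly on almost every one. For every objective and Lebesgue-almost every linear term, the error after $k$ rounds of all-to-all information exchange is at most $k^{-(1/2-o(1))k}$. No continuity of the Hessian is assumed. We also prove that, under any schedule of bounded delays, no algorithm with a bounded number of first-order queries per time step can improve the constant $1/2$.

## I. Introduction

In distributed optimisation, each of $N$ agents knows one function, and together they must minimise the average. Agents that broadcast do not know who hears them. FROST [2] deals with this through row-stochastic weights and converges linearly when there are no delays. Ojha and Rajawat [1] combined FROST with a delay-robust average tracker. Their main result, [1, Theorem 2], states that the iterates eventually lie within $O(\varepsilon)$ of the minimiser. It assumes bounded delays, synchronised square waves at the agents, and local smoothness constants satisfying $(\sum_i l_i)^2>\frac34N\sum_i l_i^2$.

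Stronger guarantees are available. Linear convergence under bounded delays is proved in [3]–[6], using column-stochastic weights. Exact convergence with time-varying row-stochastic weights is obtained in [7]. Scaman et al. [8] reach accuracy $\varepsilon$ in time $O(\Delta\sqrt\kappa\log(1/\varepsilon))$, where $\Delta$ is the time needed to cross the network and $\kappa$ is the condition number. They also give a matching worst-case lower bound in high dimension. Even in fixed dimension, order $\log(1/\varepsilon)$ gradients are necessary in the worst case [9]. The superlinear rates known to us require more regularity. Distributed Newton and quasi-Newton methods [10], [11], and the centralised quasi-Newton rates of the form $(C/k)^{k/2}$ [12], [13], use a Lipschitz condition on the Hessian. Nonsmooth Newton methods use semismoothness [14].

In this paper we show that smoothness and strong convexity already give an explicit superlinear rate, outside a null set of linear terms. We also determine the best possible rate. For constant link delays, the time to accuracy $\varepsilon$ is

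$$
(2\lambda+o(1))\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\tag{1}
$$

where $\lambda\le\Delta$ is an explicit function of the delays. The leading constant is optimal and depends on neither the condition number nor the dimension. The upper and lower bounds also match for time-varying delays, schedule by schedule. To our knowledge, this rate is new for this function class even for a single agent.

Several ingredients are borrowed. Genericity with respect to a linear term is studied in [15], and average-case root finding for smoother random functions in [16]. Rademacher's theorem makes the gradient differentiable at the minimiser for almost every linear term, but supplies no rate. Our rate comes from quantitative differentiation [17], [18], of which we prove the version we need. We also use a standard synchroniser [19], Shamanskii's reuse of a Jacobian [20], and Nesterov's method as a safeguard.

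Section II fixes notation and Section III describes the network. Section IV formulates the problem and recalls the relevant methods. Section V develops the algorithm and Section VI analyses it. Section VII gives examples, and Section VIII concludes. The lower bound is proved in Appendix A.

## II. Notation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\|\cdot\|_F$ for the Frobenius norm. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$. Logarithms are natural unless a base is shown. The letter $C$ denotes an absolute constant that may change between occurrences, and $a\sim b$ means $a/b\to1$.

We use the following consequence of Kronecker's lemma. If $Y_p\ge0$ are random and $0<w_p\uparrow\infty$, then

$$
\sum_p\frac{\mathbb EY_p}{w_p}<\infty\quad\Longrightarrow\quad\sum_{p\le P}Y_p=o(w_P)\ \text{ almost surely}.\tag{2}
$$

## III. Terminology for a Network With Delays

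The agents are the vertices $1,\dots,N$ of a directed graph. Each knows $N$ and its own label. At each time $t=0,1,\dots$, agent $i$ reads its messages, forms an estimate $x_i(t)$, queries its local function, and broadcasts. A message sent by $j$ at time $t$ reaches its out-neighbour $i$ at time $t+1+\tau_{ij}(t)$. The delay is a nonnegative integer, or $\infty$ for a lost message.

Let $\to$ be the transitive closure of the relations $(i,t)\to(i,t+1)$ and $(j,t)\to(i,t+1+\tau_{ij}(t))$. Define the *round counter*

$$
k_i(t)=1+\min_{1\le j\le N}\ \max\{k_j(t'):(j,t')\to(i,t)\},\qquad\max\emptyset=-1.\tag{3}
$$

It counts the successive all-to-all exchanges that can have been completed at agent $i$ by time $t$.

## IV. Problem Formulation

Let $f_1,\dots,f_N:\mathbb R^n\to\mathbb R$ be differentiable, and let $F=\frac1N\sum_if_i$. For $c\in\mathbb R^n$, agent $i$ holds $f_i^c(x)=f_i(x)-\langle c,x\rangle$, and the agents solve

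$$
\min_{x\in\mathbb R^n}\ F(x)-\langle c,x\rangle.\tag{P1}
$$

The vector $c$ is part of the problem data, and we display it only to give meaning to "almost every problem". Our algorithm uses only the average gradient $g(x)=\nabla F(x)-c$, so the linear term may equally belong to a single agent. We denote the minimiser by $x^*=x^*(c)$.

**Assumption 1.** $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz. We put $\kappa=L/\mu$.

**Assumption 2.** The agents know $\mu$, $L$ and a bound $R\ge\|x^*\|$.

**Assumption 3.** There is an integer $\Delta$, which the agents need not know, such that $(j,t)\to(i,t+\Delta)$ for all $i,j,t$.

For a strongly connected graph of diameter $d$ with delays at most $\tau$, which is the setting of [1], Assumption 3 holds with $\Delta=d(\tau+1)$. We need neither bounded gradients nor a relation among the local smoothness constants.

Two centralised methods guide the design. The first is Nesterov's accelerated method, which uses one gradient per step. Started at $z$, its $a$-th iterate $z^{(a)}$ has objective gap at most $\frac{L+\mu}2e^{-a/\sqrt\kappa}\|z-x^*\|^2$ [21, Theorem 3.18]. Hence

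$$
\|z^{(a)}-x^*\|\le\sqrt{2\kappa}\,e^{-a/(2\sqrt\kappa)}\|z-x^*\|.\tag{4}
$$

The second is the iteration $y\leftarrow y-B^{-1}g(y)$, in which one approximate Jacobian $B$ is reused for several steps [20]. It contracts strongly when $g$ is nearly affine near $x^*$. Assumption 1 gives no such guarantee at a prescribed point.

We seek an algorithm with two features.

**(F1)** Each agent evaluates at most one gradient per time step, and needs no knowledge of its out-degree or the delays.

**(F2)** The algorithm takes Newton-type steps when they work, and retains the accelerated linear rate when they do not.

## V. Algorithm Development

We first explain how the agents evaluate $g$ despite the delays. We then motivate the choice of evaluation points and state the algorithm.

### A. Gradient Averaging With Delays

The agents evaluate $g$ at a common sequence of points $w_0,w_1,\dots$. Each evaluation is called a *round*.

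Every agent keeps a table with one entry per agent. The entry for $j$ holds an index $k$ and the gradients $\nabla f_j^c(w_k)$ and $\nabla f_j^c(w_{k-1})$, the latter being absent when $k=0$. Agents broadcast their tables at every time step and keep the entry of highest index for each $j$. When agent $i$ has all $N$ gradients at $w_k$, it computes $g(w_k)$ and $w_{k+1}$, evaluates its own gradient at $w_{k+1}$, and updates its entry.

Agent 1 attaches a fresh random vector to each of its gradients, so all agents make the same random choices. A message contains $O(N)$ vectors. Section VII gives a variant with three vectors per message.

### B. Newton Steps Without a Continuous Hessian

The averages of $\nabla^2F$ over nested cubes form a bounded martingale, whose squared increments are summable. Around a typical point, $g$ is therefore affine up to a relative error of about $k^{-1/2}$ at most of the first $k$ scales. This suggests a contraction by about $k^{-1/2}$ in round $k$.

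The approximation holds only in mean square, so we perturb each query point at random. It can also fail at some scales, so we test the outcome and fall back on (4) when necessary.

### C. Proposed Algorithm

Choose integers $h_p$ with $h_0\ge2\kappa$ and $h_0\le h_p\le(p+1)h_0$. For $p\ge0$ put

$$
m_p=n+\lceil2\log_2(p+2)\rceil,\qquad\gamma_p=m_p\log h_p,\qquad a_p=\lceil3\sqrt\kappa\,\gamma_p\rceil,
$$

$$
r_0=R,\qquad r_{p+1}=r_ph_p^{-m_p}=r_pe^{-\gamma_p}.
$$

The algorithm runs in blocks, and block $p$ turns a point $z_p$ into $z_{p+1}$. Block 0 takes $a_0$ steps of Nesterov's method from $z_0=0$. In block $p\ge1$, set $y_0=z_p$ and $\rho_s=r_ph_p^{-s}$. Draw fresh independent vectors $u_s$, uniform in the unit ball, and perform the following updates for $s=0,\dots,m_p$.

*Random Query:*
$$
q_s=y_s+n\rho_su_s.\tag{5a}
$$

*Jacobian Update, at $s=0$ only:*
$$
Be_l=\frac{g(q_0+\rho_0e_l)-g(q_0)}{\rho_0},\qquad l=1,\dots,n.\tag{5b}
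$$

*Newton Step,* with the pseudoinverse if $B$ is singular:
$$
y_{s+1}=q_s-B^{-1}g(q_s).\tag{5c}
$$

The block then ends as follows.

*Acceptance Test:* If
$$
\|g(y_{m_p+1})\|\le\mu r_{p+1},\tag{5d}
$$
set $z_{p+1}=y_{m_p+1}$. Otherwise the block is *rejected*, and $z_{p+1}$ is obtained by $a_p$ steps of Nesterov's method from $z_p$.

In block 0, the estimate $x_i(t)$ is the latest accelerated iterate known to agent $i$. Afterwards it is the latest $z_p$ known to that agent. We write $\chi_p$ for the indicator that block $p$ is rejected.

## VI. Convergence Analysis

The main result is Theorem 2. We prepare for it with three lemmas and a bound on the rejection probability. The first lemma accounts for the delays.

**Lemma 1.** *At time $t$, agent $i$ knows $g(w_0),\dots,g(w_{k_i(t)-1})$, and it evaluates at most one gradient. Under Assumption 3, $k_i(t)\ge\lfloor t/\Delta\rfloor$.*

*Proof.* By (3), $k_i(0)=0$ and $k_i(t)$ is nondecreasing in $t$. The term $j=i$ gives $k_i(t)\le k_i(t-1)+1$. If $(j,t')\to(i,t)$, the term belonging to agent $i$ in the definition of $k_j(t')$ gives $k_j(t')\le k_i(t-1)+1$.

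We show by induction on $t$ that each agent's own entry has index $k_i(t)$ after its update. This holds at $t=0$. At time $t\ge1$, after reading its messages, agent $i$ holds for each $j$ the entry of index $\max\{k_j(t'):(j,t')\to(i,t)\}$. Put $k=k_i(t-1)$. If $k_i(t)=k$, some gradient at $w_k$ is missing and the agent waits. If $k_i(t)=k+1$, all entries have index $k$ or $k+1$, so each contains the gradient at $w_k$. The agent then advances by one round.

Finally, Assumption 3 gives $k_i(t+\Delta)\ge1+\min_jk_j(t)$, which proves the last claim. ∎

The delays therefore affect only the times at which the common iterates become available. The next lemma shows that these iterates are always accurate.

**Lemma 2.** *For every $p$, $\|z_p-x^*\|\le r_p$. Block $p\ge1$ takes $n+m_p+2+\chi_pa_p$ rounds, and every block $p\ge0$ takes at most $7\sqrt\kappa\,\gamma_p$ rounds.*

*Proof.* We use induction on $p$. If (5d) holds, strong convexity gives $\|z_{p+1}-x^*\|\le r_{p+1}$. Otherwise, and in block 0, (4) and $e^{\gamma_p}\ge2\kappa$ give
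$$
\|z_{p+1}-x^*\|\le\sqrt{2\kappa}\,e^{-3\gamma_p/2}r_p\le r_{p+1}.
$$
The count of rounds is read from (5a)–(5d). The last claim follows from $n+m_p+2\le2m_p\le3\gamma_p$ and $a_p\le4\sqrt\kappa\,\gamma_p$. ∎

We now measure how far $\nabla F$ is from affine at the scales of block $p$. The Hessian $H=\nabla^2F$ exists almost everywhere and satisfies $\mu I\preceq H\preceq LI$. Partition $\mathbb R^n$ into a grid of *level-$p$ cubes* of side $2r_p$, aligned with $[-R,R)^n$. These partitions are nested because $r_p/r_{p+1}$ is an integer. Let $H_p(x)$ be the average of $H$ over the level-$p$ cube containing $x$.

For $p\ge1$, choose $\rho$ uniformly from the list consisting of $n+1$ copies of $\rho_0$ and one copy each of $\rho_1,\dots,\rho_{m_p}$. Thus $r_{p+1}\le\rho\le r_p$. Given $\rho$, choose $v$ uniformly in the ball of radius $(n+2)\rho$ about the origin. Define

$$
\Gamma_p(x)=\mathbb E_{\rho,v}\,\frac{\|\nabla F(x+v)-\nabla F(x)-H_{p-1}(x)v\|^2}{L^2(n+2)^2\rho^2}.\tag{6}
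$$

This function does not depend on $c$. The following is a martingale form of quantitative differentiation [17], [18].

**Lemma 3.** *If $x$ is uniform in $[-R,R)^n$, then*
$$
\mathbb E\exp\Big(\frac1{32n}\sum_{p\ge1}\Gamma_p(x)\Big)\le2e.
$$

*Proof.* Put $\theta_p=(r_{p+1}/r_p)^{1/2}$. Since $\theta_p^2\le2^{-n}(p+2)^{-2}$, we have

$$
\theta_p\le\tfrac12,\qquad\sum_{p\ge0}n^2\theta_p^2\le1.\tag{7}
$$

*Step 1: passing to averaged Hessians.* Fix $p\ge1$ and write $\theta=\theta_{p+1}$ and $w=\theta r_{p+1}$, so that $r_{p+2}=\theta w$. Independently of $(\rho,v)$ and of each other, choose $x'$ uniformly in the level-$(p+2)$ cube of $x$, $\omega$ uniformly in $[-w,w]^n$, and $\zeta$ uniformly in $[0,1]$. Then $\|x'+\omega-x\|\le2\sqrt n\,w$.

The map $y\mapsto\mathbb E_\omega\nabla F(y+\omega)$ is continuously differentiable, with Jacobian $\mathbb E_\omega H(y+\omega)$. For fixed $(\rho,v)$, the Lipschitz bound on $\nabla F$ therefore gives

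$$
\big\|\nabla F(x+v)-\nabla F(x)-\mathbb E_{x',\omega,\zeta}H(x'+\omega+\zeta v)\,v\big\|\le4\sqrt n\,Lw\le2\theta L(n+2)\rho.
$$

In any translate of $[-w,w]^n$, whole level-$(p+2)$ cubes fill a fraction at least $(1-2\theta)^n\ge1-2n\theta$ of the volume. On each such cube $H$ and $H_{p+2}$ have the same integral, and elsewhere $\|H-H_{p+2}\|\le L$. Replacing $H$ by $H_{p+2}$ in the last display thus adds an error of at most $2n\theta L\|v\|$. By Jensen's inequality,

$$
\Gamma_p(x)\le2\phi_p(x)+32n^2\theta_{p+1}^2,\qquad
\phi_p(x):=\frac{\mathbb E\|H_{p+2}(x'+\omega+\zeta v)-H_{p-1}(x)\|^2}{L^2},\tag{8}
$$

where the expectation is taken with $x$ fixed. The function $\phi_p$ takes values in $[0,1]$ and is constant on level-$(p+2)$ cubes.

*Step 2: conditional means.* Let $\mathcal F_p$ be generated by the level-$p$ cube of $x$. Given $\mathcal F_{p-1}$, the point $x'$ is uniform in the level-$(p-1)$ cube of $x$. The independent shift $\omega+\zeta v$ has coordinates of size at most $(n+3)r_p$. It moves $x'$ out of that cube with probability at most $n(n+3)r_p/(2r_{p-1})\le2n^2\theta_{p-1}^2$. Inside the cube, the density of the shifted point is at most the uniform density. Hence

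$$
\mathbb E[\phi_p\mid\mathcal F_{p-1}]\le L^{-2}\,\mathbb E\big[\|H_{p+2}(x)-H_{p-1}(x)\|_F^2\mid\mathcal F_{p-1}\big]+2n^2\theta_{p-1}^2.
$$

The sequence $H_p(x)$ is a martingale with $\|H_p\|_F^2\le nL^2$. Its increments are orthogonal, and each occurs in at most three of the differences $H_{p+2}-H_{p-1}$. Bounding the first three terms by 1 each and using (7), we obtain for every $l\ge1$

$$
\mathbb E\Big[\sum_{p\ge l}\phi_p\,\Big|\,\mathcal F_{l+2}\Big]\le3+3n+2\le8n.\tag{9}
$$

*Step 3: exponential moments.* We follow Khas'minskii's moment argument [22]. Let $\Phi=\sum_{p\ge1}\phi_p$. For an integer $\nu\ge1$,
$$
\Phi^\nu\le\nu!\sum_{p_1\le\dots\le p_\nu}\phi_{p_1}\cdots\phi_{p_\nu}.
$$
Condition on $\mathcal F_{p_{\nu-1}+2}$, sum over $p_\nu$ using (9), and repeat. This gives $\mathbb E\Phi^\nu\le\nu!(8n)^\nu$, so $\mathbb Ee^{\Phi/(16n)}\le2$. By (7) and (8), $\sum_p\Gamma_p\le2\Phi+32$, and the lemma follows. ∎

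We next connect $\Gamma_p$ with the acceptance test.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every fixed $c$ and every $p\ge1$,*
$$
\mathbb P(\chi_p=1)\le Cn^5\kappa^2m_ph_p^2\,\Gamma_p(x^*).
$$

*Proof.* Condition on the earlier blocks. Put $A=H_{p-1}(x^*)$ and $\eta=\mu/(10n^{3/2}h_p)$. Assign the scale $\rho_s$ to $q_s$, and the scale $\rho_0$ to the points $q_0+\rho_0e_l$. Call a point $q$ of scale $\rho$ *good* if
$$
\|g(q)-A(q-x^*)\|\le\eta\rho.
$$

If the $n+1$ points in (5b) are good, then $\|B-A\|\le2\eta\sqrt n\le\mu/2$. Since $A\succeq\mu I$, this gives $\|B^{-1}\|\le2/\mu$. Suppose in addition that $\|y_s-x^*\|\le\rho_s$ and that $q_s$ is good. Then $\|q_s-x^*\|\le(n+1)\rho_s$, and

$$
y_{s+1}-x^*=B^{-1}\big[(B-A)(q_s-x^*)-\big(g(q_s)-A(q_s-x^*)\big)\big].
$$

It follows that

$$
\|y_{s+1}-x^*\|\le\frac{2\eta}\mu\big(2\sqrt n(n+1)+1\big)\rho_s\le\frac{\rho_s}{h_p}.\tag{10}
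$$

Lemma 2 starts this induction at $s=0$. If all $n+m_p+1$ points are good, we obtain $\|g(y_{m_p+1})\|\le Lr_{p+1}/h_p\le\mu r_{p+1}$, and the block is accepted.

Each point in (5b) is uniform in a ball of radius $n\rho_0$ whose centre is within $2\rho_0$ of $x^*$. For $s\ge1$, condition on any history in which all earlier points are good. By (10), $q_s$ is then uniform in a ball of radius $n\rho_s$ whose centre is within $\rho_s$ of $x^*$. In both cases, a point of scale $\rho$ has density at most $(1+2/n)^n\le e^2$ times the uniform density on the ball of radius $(n+2)\rho$ about $x^*$.

Since $g(q)=\nabla F(q)-\nabla F(x^*)$, Markov's inequality and a union bound over the first point that is not good give

$$
\mathbb P(\chi_p=1)\le e^2\,\frac{L^2(n+2)^2}{\eta^2}\,(n+m_p+1)\,\Gamma_p(x^*).
$$

Substituting $\eta$ and using $n+m_p+1\le2m_p$ proves the theorem. ∎

We can now prove the main result. Part (i) recovers the known rate of [8]. Parts (ii) and (iii) are the improvement.

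**Theorem 2.** *Let Assumptions 1–3 hold, and write $k=k_i(t)$, so that $k\ge\lfloor t/\Delta\rfloor$. The following statements hold for every agent $i$.*

*(i) For every $c$ with $\|x^*(c)\|\le R$ and every outcome of the random choices,*
$$
\|x_i(t)-x^*\|\le\sqrt{2\kappa}\,R\,e^{-k/(C\sqrt\kappa)}.
$$

*(ii) Take $h_p=\lceil2\kappa+\sqrt p/\log(p+2)\rceil$. For every $F$ and Lebesgue-almost every $c$ with $\|x^*(c)\|\le R$, with probability one,*
$$
\liminf_{t\to\infty}\frac{\log\big(1/\|x_i(t)-x^*\|\big)}{k\log k}\ \ge\ \frac12.\tag{11}
$$

*(iii) Let $\Lambda=\log(R/\varepsilon)\ge3$ and take $h_p=\lceil2\kappa+\Lambda^{1/3}\rceil$ for all $p$. Let $c$ be random, independent of the algorithm's random choices, with density at most $(2\sigma)^{-n}$ and with $\|x^*(c)\|\le R$ almost surely. Then $\|x_i(t)-x^*\|\le\varepsilon$ whenever $k\ge K$, where the random number $K$ satisfies, uniformly in $F$,*
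$$
\mathbb EK\le\frac{6\Lambda}{\log\Lambda}+Cn^9\kappa^5\Big(1+\log\frac{LR}\sigma\Big)\Lambda^{3/4}.
$$

*Proof.* Let $K_P$ be the number of rounds in blocks $0,\dots,P-1$. By Lemmas 1 and 2, for $P\ge1$,

$$
k\ge K_P\quad\Longrightarrow\quad\|x_i(t)-x^*\|\le r_P.\tag{12}
$$

(i) If $k<K_1$, apply (4). Otherwise choose $P\ge1$ with $K_P\le k<K_{P+1}$. The bounds on $h_p$ give $\gamma_p\ge\gamma_0$ for all $p$, and
$$
\gamma_P\le C\gamma_0\log^2(P+2)\le C\sum_{p<P}\gamma_p.
$$
Lemma 2 now gives $k\le7\sqrt\kappa\sum_{p\le P}\gamma_p\le C\sqrt\kappa\log(R/r_P)$. Together with (12), this proves (i).

(ii) By Lemma 3, $\sum_p\Gamma_p(x)<\infty$ outside a null subset of $[-R,R]^n$. The Lipschitz map $\nabla F$ sends null sets to null sets, and $c=\nabla F(x^*)$. Hence $\sum_p\Gamma_p(x^*)<\infty$ for almost every admissible $c$. Fix such a $c$.

By Theorem 1 and $a_p\le4\sqrt\kappa\,m_p\log h_p$,

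$$
\sum_{p\ge1}\frac{\mathbb E[\chi_pa_p]}{pm_p}\le Cn^5\kappa^{5/2}\sum_{p\ge1}\frac{m_ph_p^2\log h_p}{p}\,\Gamma_p(x^*)<\infty,
$$

because $m_ph_p^2\log h_p/p$ is bounded in $p$. By (2), $\sum_{p\le P}\chi_pa_p=o(Pm_P)$ almost surely. Now $m_p\sim2\log_2p$ and $\log h_p\sim\frac12\log p$, so Lemma 2 gives

$$
K_P\sim Pm_P,\qquad\log\frac R{r_P}=\sum_{p<P}m_p\log h_p\sim\tfrac12Pm_P\log P.
$$

For $K_P\le k<K_{P+1}$ we have $k\sim Pm_P$ and $\log k\sim\log P$. Thus (12) implies (11).

(iii) For a measurable set $E$,
$$
\mathbb P(x^*\in E)=\mathbb P(c\in\nabla F(E))\le(2\sigma)^{-n}L^n\operatorname{vol}(E).
$$
The density of $x^*$ is therefore at most $(LR/\sigma)^n$ times the uniform density on $[-R,R]^n$. In particular, $LR\ge\sigma$. Jensen's inequality and Lemma 3 give

$$
\mathbb E\sum_p\Gamma_p(x^*)\le32n\Big(\log(2e)+n\log\frac{LR}\sigma\Big).\tag{13}
$$

Let $P$ be the first index with $r_P\le\varepsilon$, and put $K=K_P$. Then $\sum_{p\le P-2}\gamma_p<\Lambda$. Since $\gamma_p>2$, we have $P\le\Lambda$ and $m_P\le Cn\log\Lambda$. The number of rounds spent on (5a)–(5d) is at most
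$$
2\sum_{p<P}m_p\le\frac{2\Lambda}{\log h_0}+2m_P\le\frac{6\Lambda}{\log\Lambda}+2m_P.
$$

Since $h_0\le C\kappa\Lambda^{1/3}$, each run of Nesterov's method takes at most $4\sqrt\kappa\,m_P\log h_0\le Cn\kappa\log^2\Lambda$ rounds. By Theorem 1 and (13), the expected number of runs, including block 0, is at most
$$
Cn^8\kappa^4\big(1+\log(LR/\sigma)\big)\Lambda^{2/3}\log\Lambda.
$$
Multiplying the last two bounds and using $\Lambda^{2/3}\log^3\Lambda\le C\Lambda^{3/4}$ completes the proof. ∎

The next theorem shows that (11) is sharp. Call an algorithm *first-order* if, for some fixed $Q$, each agent at each time step chooses up to $Q$ points simultaneously and receives the value and gradient of its own function there. Randomisation, computation and message length are unrestricted. The agents may even know $c$ and the whole schedule.

**Theorem 3.** *Fix $n,N\ge1$, $0<\mu<L$, $R>0$, a schedule satisfying Assumption 3, and a first-order algorithm. There are $\mu$-strongly convex functions $f_1,\dots,f_N$ with $L$-Lipschitz gradients, and a set of vectors $c$ of positive measure with $\|x^*(c)\|\le R$, for which, with probability one, every agent satisfies*
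$$
\limsup_{t\to\infty}\frac{\log\big(1/\|x_i(t)-x^*\|\big)}{k_i(t)\log k_i(t)}\ \le\ \frac12.
$$

The proof is given in Appendix A.

## VII. Examples

We evaluate the bounds analytically in three cases.

*Constant delays.* Let $d(j,i)$ be the least travel time from $j$ to $i$, with $d(i,i)=1$. By (3), the first time $T_i(k)$ at which the counter of agent $i$ reaches $k$ satisfies
$$
T_i(k)=\max_j\,\big(T_j(k-1)+d(j,i)\big),\qquad T_i(0)=0.
$$
Decomposing a walk into cycles and a simple path gives $T_i(k)=\lambda k+O(1)$, where
$$
\lambda=\max_{m\ge1}\ \max_{i_1,\dots,i_m}\ \frac{d(i_1,i_2)+\dots+d(i_m,i_1)}m.
$$
Theorem 2 shows that the time (1) suffices for almost every $c$, and Theorem 3 shows that its constant cannot be lowered. On a directed ring of $N\ge2$ agents with delay $\tau$ on each link, $\lambda=(N-1)(\tau+1)$.

*Growing delays.* The proof of Theorem 2 uses Assumption 3 only to bound $k_i(t)$ from below, so (11) holds whenever $k_i(t)\to\infty$. Suppose that the graph has diameter $d$ and that delays up to time $t$ are at most $\tau(t)$. Then $k_i(t)\ge\lfloor t/(d(\tau(t)+1))\rfloor$. Convergence is thus superlinear in $t$ for almost every $c$ even under unbounded delays, provided $\tau(t)=o(\log t)$.

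*Short messages.* On a fixed graph of diameter $d$ with delays at most $\tau$, the tables can be replaced by tree aggregation, as in [8]. The agents flood their in-neighbour lists once and compute a common shortest-path tree directed towards agent 1. That agent floods the query point and the current estimate. Every other agent broadcasts its own gradient plus the sums received from its children. A message then holds three vectors and their indices, and a round takes at most $2d(\tau+1)$ steps. Theorem 2 holds with $k=t/(2d(\tau+1))-O(1)$.

## VIII. Conclusion

For smooth, strongly convex objectives on a directed network with bounded delays, almost every problem can be solved with error $\exp(-\Omega(t\log t))$ at time $t$. This is eventually smaller than any linear-rate bound, including those for networks without delays. The leading constant in the exponent is optimal for each schedule, and the accelerated linear rate still holds on the exceptional null set.

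The gain concerns high accuracy and exact arithmetic, and the polynomial in Theorem 2(iii) is large. Reducing that polynomial, and attaining the optimal constant with short messages, are left open.

## Appendix A: Proof of Theorem 3

We give each local gradient an independent random perturbation at every scale. Locating the minimiser at the next scale then requires, apart from rare lucky guesses, new information from every agent.

By rescaling the variable and the functions, assume $L+\mu=2$ and $R\ge\sqrt n$. Put $a=\min\{\frac12,\frac{L-\mu}2\}$.

*Step 1: the functions.* For $s\ge0$ let

$$
M_s=4\big\lceil\sqrt{s+3}\,\log^5(s+3)\big\rceil,\qquad
\beta_s=\frac b{\sqrt{s+3}\,\log(s+3)},\qquad
\delta_s=\frac1{\log^2(s+3)},
$$

where $b>0$ is small enough that $\sum_s\beta_s^2\le a^2/(16N)$. Put $\ell_0=1$ and $\ell_{s+1}=\ell_s/M_s$. Then

$$
\ell_{s+1}\le\delta_s\ell_s,\qquad\log(1/\ell_s)\sim\tfrac12s\log s.\tag{14}
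$$

Partition $[0,1)$ into half-open *level-$s$ cells* of length $\ell_s$. For such a cell $I$, let $\psi_I$ be the continuous function that vanishes outside $I$ and has slopes $\beta_s,-\beta_s,-\beta_s,\beta_s$ on its four quarters. Both $\psi_I$ and $\psi_I'$ have integral zero. Call the endpoints and midpoint of $I$ its *nodes*. For $x\in I$, $|\psi_I(x)|$ equals $\beta_s$ times the distance from $x$ to the nearest node.

Take independent coefficients $\xi_{i,I}$, uniform in $[-1,1]$, and set
$$
P_i^s(x)=x+\sum_{\operatorname{level}(I)<s}\xi_{i,I}\psi_I(x).
$$
This function is affine on each level-$s$ cell. Call a level-$s$ cell *live for $i$* if the slopes of $P_i^0,\dots,P_i^s$ on it are all within $a/2$ of 1. Define

$$
G_i(x)=x+\sum_{I\text{ live for }i}\xi_{i,I}\psi_I(x),\qquad
f_i(x_1,\dots,x_n)=\int_0^{x_1}G_i+\frac12\sum_{l=2}^nx_l^2.
$$

The series converges uniformly. Since $\beta_s\le a/4$, its partial sums by level have slopes in $[1-a,1+a]$. Thus $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient.

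From now on we identify a query point with its first coordinate. An answer of agent $i$ at $x$ depends only on those $\xi_{i,I}$ with $x\in I$. Indeed, $\int\psi_I=0$, and whether a cell is live depends only on the coefficients of its ancestors.

*Step 2: the minimiser.* Take $c$ uniform in $[0,1]^n$, independently of the coefficients $\xi$. Write $\bar G$ and $\bar P^s$ for the averages over the agents. The first coordinate of $x^*$ is $y=\bar G^{-1}(c_1)$. Since $\bar G(0)=0$ and $\bar G(1)=1$, the point $y$ has density at most $3/2$ on $[0,1)$, given $\xi$. Let $I_s$ be its level-$s$ cell, and let $\mathcal A$ be the event that every $I_s$ is live for every agent.

For fixed $\xi$ and uniform $x$, the slopes $(P_i^s)'(x)$ form a martingale with increments of size at most $\beta_s$. By Doob's inequality, they leave $[1-\frac a2,1+\frac a2]$ with probability at most $4\sum_s\beta_s^2/a^2\le1/(4N)$. Summing over agents and using the density bound gives

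$$
\mathbb P(\mathcal A\mid\xi)\ge\tfrac58.\tag{15}
$$

Call level $s$ *exceptional* if $y$ is within $2\delta_s\ell_s$ of a node of $I_s$. This has probability at most $12\delta_s$. Since $\sum_s\delta_s/(s+1)<\infty$, (2) shows that the exceptional levels almost surely have density zero.

*Step 3: lucky queries are rare.* Treat each estimate $x_i(t)$ as one more query. For a query $q$ made at $(i,t)$, let $\mathcal P(q)$ be the set of queries made at pairs $(j,t')\to(i,t)$. Write $x_q$ for its location, and define its *depth* by $D(q)=\sup\{s:x_q\in I_s\}$.

If $x_q\notin[0,1)$, put $D(q)=-1$ and $X_q=0$. Otherwise let $J_s$ be the level-$s$ cell of $x_q$, and let $s(q)$ be the least $s\ge\sqrt t$ such that

- (a) some agent has no query of $\mathcal P(q)$ in $J_s$, and
- (b) $x_q$ is at distance at least $\delta_s\ell_s$ from the nodes of $J_s$.

If there is no such $s$, put $s(q)=\infty$. Define
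$$
X_q=\mathbf 1_{\mathcal A}\cdot\#\{s'\in\mathbb N:s(q)<s'\le D(q)\}.
$$

Condition on $c$ and on the algorithm's random choices. Go through $\mathcal P(q)$ in time order, and for each query of an agent $j$ reveal all $\xi_{j,I}$ for which $I$ contains that query. The set $\mathcal P(q)$ is closed under predecessors, so each location is determined by values already revealed. The unrevealed coefficients therefore remain independent and uniform. The revealed values determine $x_q$ and $s=s(q)$. If $s<\infty$, they also determine an agent $j$ as in (a), and $\xi_{j,J_s}$ is unrevealed.

Let $s'>s$. On $\mathcal A$, the function $\bar P^{s'}$ is affine on $I_{s'}$ and agrees with $\bar G$ at its endpoints. Hence $\mathcal A$ and $x_q\in I_{s'}$ together imply
$$
|\bar P^{s'}(x_q)-c_1|\le\tfrac32\ell_{s'}.
$$
With all other coefficients fixed, $\bar P^{s'}(x_q)$ is affine in $\xi_{j,J_s}$. By (b), its slope has size at least $\beta_s\delta_s\ell_s/N$. The displayed inequality thus has conditional probability at most $3N\ell_{s'}/(2\beta_s\delta_s\ell_s)$. Since $\sum_{s'>s}\ell_{s'}\le\frac43\ell_{s+1}$, the conditional mean of $X_q$ is at most
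$$
\frac{2N}{M_s\beta_s\delta_s}\le\frac N{2b\log^2(s+3)}\le\frac{2N}{b\log^2(t+3)}.
$$

There are at most $N(Q+1)$ queries per time step. By (2), almost surely,

$$
\sum_{q\text{ made by time }t}X_q=o(t).\tag{16}
$$

*Step 4: one level per round.* Work on $\mathcal A$ and on the almost sure events of Steps 2 and 3. Fix $(i,t)$ and put $k=k_i(t)$. The *counter* of a query made at $(j,t')$ is $k_j(t')$. Let $D_{-1}=\lceil\sqrt t\rceil$. For $0\le l\le k$, let $D_l$ be the maximum of $D_{-1}$ and the depths of all queries made by time $t$ with counter at most $l$.

Suppose that $D_l>D_{l-1}$, and let $q$ attain $D_l$. Its counter is exactly $l$. By (3), there is an agent whose queries in $\mathcal P(q)$ all have counter at most $l-1$, and hence depth at most $D_{l-1}$.

For $D_{l-1}<s<D_l$ we therefore have $J_s=I_s$, and (a) holds. If also $s<s(q)$, then (b) fails. Since $|x_q-y|\le\ell_{s+1}\le\delta_s\ell_s$, level $s$ is then exceptional. So at most $X_q$ levels strictly between $D_{l-1}$ and $D_l$ are not exceptional.

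Different values of $l$ use different queries. By (16), the number of non-exceptional levels below $D_k$ is at most
$$
\lceil\sqrt t\rceil+(k+1)+o(t)=(1+o(1))k,
$$
where we used $k\ge\lfloor t/\Delta\rfloor$. As the exceptional levels have density zero, $D_k\le(1+o(1))k$.

Let $s$ be the first non-exceptional level above $D_k$. For the same reason, $s\le(1+o(1))k$. The first coordinate of $x_i(t)$ lies outside $I_s$, while $y$ is at distance at least $2\delta_s\ell_s$ from the endpoints of $I_s$. By (14),
$$
\|x_i(t)-x^*\|\ge\ell_{s+1}\ge\exp\big(-(\tfrac12+o(1))\,k\log k\big).
$$

This holds almost surely on $\mathcal A$, an event that depends only on $(\xi,c)$. By (15) and Fubini's theorem, there is a fixed $\xi$ for which it holds, with probability one over the algorithm's random choices, on a set of $c$ of measure at least $5/8$. ∎
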